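# Class-Optimal Detection With Compressive Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Davenport, Boufounos, Wakin, and Baraniuk showed that a detector using $M$ random measurements of a length-$N$ signal retains a fraction $(1-\delta)M/N$ of the signal-to-noise ratio, uniformly over a class of templates. We improve both factors. We replace $M/N$ by a class-dependent value that no measurement matrix can exceed. We then determine the smallest loss $\delta$ attainable for all classes of $R$ templates, including its leading constant, whenever $R/M^2\to\infty$. In the low-distortion regime it is $(2+o(1))\sqrt{\ln(R/M^2)/M}$. For sparse signals and other unions of subspaces, an explicit correlated Gaussian matrix comes within $1-\delta$ of the optimal value using the usual number of measurements.**

***Index Terms*—Compressive sensing, discrepancy, measurement design, pattern classification, random projections, semidefinite relaxation, signal detection.**

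## I. Introduction

### A. From Stable Embeddings to Optimal Measurements

A receiver can decide whether a signal is present from far fewer measurements than the signal has samples. Davenport, Boufounos, Wakin, and Baraniuk [1] quantified the cost of doing so. Let a template $s$ from a class $\mathcal S\subset\mathbb R^N$ be corrupted by white Gaussian noise of variance $\sigma^2$ and then measured by an $M\times N$ matrix $\Phi$. Write $P_{\Phi^T}$ for the orthogonal projection onto the row space of $\Phi$, and $Q$ for the standard normal tail function.

Theorem 2 of [1] assumes that $\sqrt{N/M}\,P_{\Phi^T}$ preserves squared norms on $\mathcal S$ to within $1\pm\delta$. It concludes that the detection rate at false alarm rate $\alpha$ obeys

$$P_D(\alpha)\ge Q\left(Q^{-1}(\alpha)-\sqrt{1-\delta}\,\sqrt{\frac MN}\,\frac{\|s\|}{\sigma}\right),\tag{1}$$

and that the reverse inequality holds with $1+\delta$. For $R$ templates, a Gaussian matrix meets the assumption with $\delta$ of order $\sqrt{\ln R/M}$.

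We sharpen both losses in (1). For *any* symmetric $X$ with $0\preceq X\preceq I$ and $\operatorname{tr}X\le M$, we obtain $M$ measurements for which

$$P_D(\alpha)\ge Q\left(Q^{-1}(\alpha)-\sqrt{1-\delta}\,\frac{\sqrt{s^TXs}}{\sigma}\right)\quad\text{for all }s\in\mathcal S,\ \alpha\in(0,1).\tag{2}$$

The choice $X=(M/N)I$ gives (1). Every $P_{\Phi^T}$ is itself an admissible $X$, so optimizing over $X$ competes with all measurement matrices.

Our main result, Theorem 2, identifies the smallest $\delta=\delta^*(M,R)$ for which (2) can always be arranged. Put

$$h(\delta)=\ln\frac1{1-\delta}-\delta,\qquad \ell=\ln\left(4+\frac R{M^2}\right).$$

Then, uniformly in $M$ and $R$,

$$\frac M2\,h(\delta^*)=\ell+O(\sqrt\ell).\tag{3}$$

### B. Relevance

The observation model and the detector are those of [1]. The measurements are linear and nonadaptive, and they are fixed before the template is selected. The designer may, however, use knowledge of the class. Our random construction depends on the class only through $X$. Our second construction, which replaces $\ln R$ by $\ln(R/M^2)$, uses the list of templates. To our knowledge, (3) is new even for $X=(M/N)I$.

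### C. Applications

Consider a monitor that must detect weak emitters in some bands but only strong ones elsewhere. Let $w_j=\min(1,M/j)$, and let $\mathcal S$ consist of the $K$-sparse signals with $\sum_jw_js_j^2\ge1$. This class contains the first coordinate vector. Hence any matrix meeting the assumption of [1] has worst-case output signal-to-noise ratio (SNR) at most $(1+\delta)M/(N\sigma^2)$.

Now take $X=M\operatorname{diag}(w)/\sum_jw_j$. Since $M\le\sum_jw_j\le M(1+\ln(N/M))$, this choice is admissible, and (2) gives output SNR at least

$$\frac{1-\delta}{(1+\ln(N/M))\,\sigma^2}.$$

By Theorem 3, $M$ of order $\delta^{-2}K\ln(eN/K)$ suffices. For this class, the noise-folding penalty $N/M$ [2] becomes logarithmic.

### D. Related Work

Measurement design for detecting sparse signals is studied in [3], [4]. For a finite class, maximizing the worst-case SNR is an instance of fair principal component analysis [5], [6], where the relaxation to $X$ is standard. Tantipongpipat *et al.* [5] round the relaxation with loss $\delta\approx\sqrt{2R}/M$. That bound is vacuous for $R\gg M^2$, which is the range of interest here. So, Ye, and Zhang [7] reduce the rank of a positive semidefinite matrix with logarithmic dependence on $R$. Their output need not be a projection, so it does not control the noise that reaches the detector.

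For $X=(M/N)I$, the exponent $Mh(\delta)/2$ is that of Dasgupta and Gupta [8]. The sharp constant for data-oblivious Johnson–Lindenstrauss maps appears in [9].

The closest recent result is due to Jain [10]. He preserves $R$ squared norms in dimension $M$ with error $O(\sqrt{\ln(2+R/M^2)/M})$. His guarantee is two-sided, uses a general linear map, and leaves the constant undetermined. Ours is one-sided, which is all that detection needs. It produces an orthogonal projection, allows every target $X$, and has the optimal constant.

Several ideas in the proofs are borrowed. Moving orthogonally to tight constraints comes from Lovett and Meka [11], and its multiplicative matrix form comes from [10]. Potential functions for such walks appear in [12]. The new ingredient in Theorem 1 is a Gaussian potential paired with a drift that compensates for the forbidden directions, which is what preserves the constant. Our random design inverts the approximation to the mean of a sketched projection in [13]. The converse follows Larsen and Nelson [14] in testing all maps against one random set of vectors.

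### E. Organization

Section II constructs the projections and establishes their limits. Section III applies them to detection, and Section IV to classification. Section V lists remaining questions.

## II. Compressive Measurements and Dominating Projections

### A. Relaxed Projections

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Subscripts indicate dependence on parameters. Projections are orthogonal, and symmetric matrices carry the Frobenius inner product. Define

$$\mathcal F_M=\{X=X^T\in\mathbb R^{N\times N}:\ 0\preceq X\preceq I,\ \operatorname{tr}X\le M\}.\tag{4}$$

We say that a projection $P$ *$\delta$-dominates $X$ on $\mathcal S$* if

$$\|Ps\|^2\ge(1-\delta)\,s^TXs\quad\text{for all }s\in\mathcal S.\tag{5}$$

We use four published facts. In them, $G$ is an $M\times n$ standard Gaussian matrix and $g$ is a standard Gaussian vector in $\mathbb R^n$.

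**(F1)** *Crofton and Steiner formulas* [15], [16]. Let $\mathcal C\subset\mathbb R^n$ be a closed convex cone that is not a subspace, with nearest-point map $\Pi_{\mathcal C}$. There is a random integer $V$ such that $\|\Pi_{\mathcal C}g\|^2$ has the mixture law $\chi^2_V$ and, for $M<n$,
$$\Pr(\ker G\cap\mathcal C\ne\{0\})=2\Pr(V\in\{M+1,M+3,\dots\}).$$

**(F2)** *Gordon's inequality* [17], combined with Gaussian concentration. Let $T$ be a closed set of unit vectors and $w=\mathbb E\max_{b\in T}\langle g,b\rangle$. Then
$$\Pr(\ker G\cap T\ne\emptyset)\le\exp\left(-\tfrac12(\sqrt M-1-w)_+^2\right).$$

**(F3)** For $t\ge0$, $\Pr(\|G\|>\sqrt M+\sqrt n+t)\le e^{-t^2/2}$ [18].

**(F4)** *The $\varepsilon$-net theorem* [19]. The sets $\{s:s^TAs<0\}$ in $\mathbb R^N$ have VC dimension at most $N^2$. Consequently, for $p\in(0,1)$, some set of at most $CN^2p^{-1}\ln(2/p)$ unit vectors meets every one of them whose uniform measure on the sphere is at least $p$.

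### B. Random Matrix Constructions

Given $X\in\mathcal F_M$ and $\delta\in(0,1)$, let $G$ be an $M\times N$ standard Gaussian matrix and set

$$Y=(1-\delta)X,\qquad \Phi=G\,[Y(I-Y)^{-1}]^{1/2}.\tag{6}$$

For $X=(M/N)I$ this is a multiple of the Gaussian matrix used in [1]. We analyze it through the following estimate.

*Lemma 1:* Let $g_0,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^M$. Suppose that $a_i>0$, $\tau\ge0$, and $\delta\in(0,1)$ satisfy $\tau+\sum_{i=1}^n a_i/(1+a_i)\le(1-\delta)M$. Then

$$\Pr\Big(g_0g_0^T\preceq\tau I+\sum_{i=1}^na_ig_ig_i^T\Big)\le5\sqrt M\,e^{-Mh(\delta)/2}.$$

*Proof:* First let $\tau=0$. The event says that $g_0=\sum_{i\ge1} b_ig_i$ for some coefficients with $\sum b_i^2/a_i\le1$. The kernel of $[g_0\cdots g_n]$ then contains a nonzero point of the convex cone

$$\mathcal C=\Big\{b:\ b_0\ge\Big(\sum_{i\ge1}b_i^2/a_i\Big)^{1/2}\Big\}.$$

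This has probability zero if $M\ge n+1$. Otherwise, by (F1), its probability is at most $2\Pr(V\ge M+1)$.

Put $t=(1-\delta)M$, $z=M/t$, and $z'=(M+1)/t$. For $\gamma\in\mathbb R^{n+1}$ we have $\|\Pi_{\mathcal C}\gamma\|^2=\max_{b\in\mathcal C}(2\langle\gamma,b\rangle-\|b\|^2)$. Add the term $(b_0^2-\sum b_i^2/a_i)/z'$, which is nonnegative on $\mathcal C$, and maximize over all $b$. This gives

$$\|\Pi_{\mathcal C}\gamma\|^2\le\frac{\gamma_0^2}{1-1/z'}+\sum_{i\ge1}\frac{a_i\gamma_i^2}{a_i+1/z'}.$$

Taking $\gamma$ to be standard Gaussian and using (F1),

$$\mathbb Ez^{V/2}=\mathbb Ee^{(1-1/z)\|\Pi_{\mathcal C}\gamma\|^2/2}\le\left(\frac{z(z'-1)}{z'-z}\prod_{i\ge1}\frac{1+z'a_i}{1+z'a_i/z}\right)^{1/2}.$$

The $i$th factor of the product is at most $1+(z'-1)a_i/(1+a_i)$. The product is therefore at most $e^{(z'-1)t}=e^{M+1-t}$. Also $(z'-1)/(z'-z)=M+1-t$. Markov's inequality yields

$$2\Pr(V\ge M+1)\le2\sqrt{e(M+1)}\;z^{-M/2}e^{(M-t)/2}\le5\sqrt M\,e^{-Mh(\delta)/2}.$$

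For $\tau>0$, replace $\tau I$ by $n'$ further Gaussian terms with coefficients $\tau/n'$. The bound just proved applies for every $n'$. The resulting matrices converge almost surely to $W=\tau I+\sum_{i\le n}a_ig_ig_i^T$. Since $\Pr(g_0^TW^{-1}g_0=1)=0$, Fatou's lemma completes the proof. ■

*Lemma 2:* Let $\Phi$ be given by (6), and let $\mathcal X$ be a subspace of dimension at most $K\le M$. Let $p$ be the probability that $P_{\Phi^T}$ fails to $\delta$-dominate $X$ on $\mathcal X$. Then:

1. $p\le5\sqrt M\,e^{-Mh(\delta)/2}$ if $K=1$;
2. $p\le\exp\big(-\tfrac12(\delta\sqrt M/2-\sqrt K-1)_+^2\big)$;
3. $p\le6\sqrt M\,(C_\delta/\eta)^K\,e^{-Mh(\delta-2\eta)/2}$ for $0<\eta<\delta/2$.

*Proof:* Both sides of (5) depend only on the component of $s$ in the range of $Y$, so we may assume $Y\succ0$. Let $U=(Y-Y^2)^{1/2}\mathcal X$. Let $y_i\in(0,1)$ and $e_i$ be the eigenvalues and orthonormal eigenvectors of the compression of $Y$ to $U^\perp$. Put $a_i=y_i/(1-y_i)$, so that $\sum a_i/(1+a_i)=\sum y_i\le(1-\delta)M$.

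Suppose that $\|P_{\Phi^T}s\|^2<s^TYs$ for some $s\in\mathcal X$. Set

$$b=[Y(I-Y)^{-1}]^{1/2}(s-P_{\Phi^T}s),\qquad u=(Y-Y^2)^{1/2}s.$$

Then $Gb=0$ and $u\in U$. Expanding in an eigenbasis of $Y$ gives

$$(b-u)^TY^{-1}(b-u)-\|b\|^2=\|P_{\Phi^T}s\|^2-s^TYs<0.$$

Thus $b=u+Y^{1/2}\xi$ with $\|\xi\|<\|b\|$. The vectors $Y^{1/2}e_i/\sqrt{y_i}$ are orthonormal. Writing $b_i=\langle b,e_i\rangle$ and $b_U$ for the component of $b$ in $U$, Bessel's inequality gives

$$\sum_ib_i^2/y_i<\|b\|^2,\qquad\text{equivalently}\qquad\sum_ib_i^2/a_i<\|b_U\|^2.\tag{7}$$

Let $g_i=Ge_i$ and $W=\sum a_ig_ig_i^T$. These are independent of the restriction of $G$ to $U$. By (7) and $Gb=0$, the unit vector $v=b_U/\|b_U\|$ satisfies $(Gv)(Gv)^T\preceq W$. When $K=1$, $v$ is deterministic up to sign, and Lemma 1 gives the first claim.

Every unit vector with $\sum b_i^2/y_i\le1$ satisfies $\langle g,b\rangle\le\|g_U\|+(\sum y_i\langle g,e_i\rangle^2)^{1/2}$. The set of these vectors therefore has $w\le\sqrt K+(1-\delta/2)\sqrt M$. The second claim follows from (F2).

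For the third claim, put $\lambda=2+\sqrt{h(\delta)}$. By (F3), $G$ has norm at most $\lambda\sqrt M$ on $U$, except with probability $e^{-Mh(\delta)/2}$. Fix an $\eta/(2\lambda)$-net of the unit sphere of $U$ with at most $(6\lambda/\eta)^K$ points. The net point $v'$ nearest to $v$ satisfies

$$(Gv')(Gv')^T\preceq(1+\eta)W+(1+1/\eta)\frac{\eta^2M}4I\preceq(1+\eta)W+\eta MI.$$

Apply Lemma 1 to each net point, with coefficients $(1+\eta)a_i$, with $\tau=\eta M$, and with $\delta-2\eta$ in place of $\delta$. A union bound finishes the proof. ■

### C. Constructions Beyond the Union Bound

Lemma 2 handles $R$ templates once $Mh(\delta)/2$ slightly exceeds $\ln R$. The next theorem lowers this threshold to about $\ln(R/M^2)$ without changing the constant.

*Theorem 1:* Let $s_1,\dots,s_R\in\mathbb R^N$, let $0\preceq X_0\preceq I$, and put $d_0=\operatorname{tr}(X_0-X_0^2)$. There is a projection $P$ with $\|Ps_i\|^2\ge s_i^TX_0s_i$ for every $i$ and

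$$\operatorname{rank}P\le\operatorname{tr}X_0+2\sqrt{d_0\ln(1+R/d_0^2)}+C\sqrt{d_0}+C\ln(2R)\ln(2+d_0).\tag{8}$$

The second term is read as zero when $d_0=0$.

*Proof:* We minimize the trace plus a penalty and show that the minimizer is nearly a projection.

*Step 1: The potential.* For $0\preceq X\preceq I$ define

$$D=X-X^2,\quad d=\operatorname{tr}D,\quad x_i=s_i^T(X-X_0)s_i,\quad q_i=s_i^TDs_i.$$

When $q_i>0$, let $z_i=\sqrt d\,x_i/q_i$ be the normalized slack of template $i$. Put

$$\varphi(z)=e^{-z^2/4-z},\qquad\Psi=\sum_{i:\,q_i>0}\varphi(z_i).$$

Define the decreasing functions

$$u(d)=\sqrt{144+8\ln(1+R/d^2)},\qquad v(d)=u(d)/d^{3/2}.$$

Let $d_*$ be the unique solution of $d_*=256\,u(d_*)^2$. Then $256\cdot144\le d_*\le C\ln(2R)$. Set

$$\Lambda(d)=12\int_{d_*}^d\left(\frac1{\sqrt t}+\frac{u(t)^2}t\right)dt.$$

For $d\ge d_*$, write $\rho=u/\sqrt d$. We have $u\ge12$, $\rho\le1/16$, $v=\rho/d\le1$, and

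$$0<\Lambda'\le2\rho,\qquad0\le-v'\le\frac{2v}d,\qquad vRe^{-u^2/4}\le\sqrt d.\tag{9}$$

The middle bound uses $-d\,u'/u\le8/u^2$. The last uses $Re^{-u^2/8}\le d^2$ and $ue^{-u^2/8}\le1$.

Consider

$$F(X)=\operatorname{tr}X+\Lambda(d)+v(d)\Psi$$

on the compact set

$$\mathcal K=\{X:\ 0\preceq X\preceq I,\ d\ge d_*,\ x_i\ge0\text{ for all }i\}.$$

Each term of $\Psi$ is positive and continuous where $q_i>0$, and zero elsewhere. Hence $F$ is lower semicontinuous and attains its minimum if $\mathcal K$ is nonempty. We claim that every minimizer has $d=d_*$. Suppose instead that $X$ is a minimizer with $d>d_*$.

*Step 2: Feasible directions.* Let $\mathcal N$ be the span of $D(I-2X)$ and of the matrices $D^{1/2}s_is_i^TD^{1/2}$ for which $x_i=0<q_i$. Each such index contributes $1$ to $\Psi$, so $k=\dim\mathcal N\le\Psi+1$.

Choose an orthonormal basis $\{H_j\}$ of the symmetric matrices whose first $k$ elements span $\mathcal N$. Put

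$$Z_j=D^{1/2}H_jD^{1/2},\qquad E=\frac2d\sum_{j\le k}Z_j^2.$$

The sum $\sum_jH_jDH_j$ does not depend on the orthonormal basis, and the standard basis shows that it equals $(dI+D)/2$. Since $\|D\|\le1/4$, we obtain

$$\frac2d\sum_{j>k}Z_j^2=D+\frac{D^2}d-E,\qquad0\preceq E\preceq2D,\qquad\operatorname{tr}E\le\frac{\Psi+1}{8d}.\tag{10}$$

Define the drift

$$A=aD+\rho E,\qquad a=\frac6{\sqrt d}+8\rho^2.$$

Here $a\le\rho$, so $0\preceq A\preceq3\rho D$.

The matrices $Z_j$ and $A$ are supported on the range of $D$, where the eigenvalues of $X$ lie strictly between $0$ and $1$. Small moves along them therefore preserve $0\preceq X\preceq I$ and the range of $D$. Such moves leave $x_i$ and $q_i$ unchanged whenever $q_i=0$. For $j>k$, moving along $Z_j$ also fixes every $x_i$ that equals zero, and moving along $A$ cannot decrease any $x_i$.

It follows that $X\pm tZ_j$ for $j>k$, and $X+tA$, belong to $\mathcal K$ for small $t\ge0$. Moreover $F$ is smooth along these lines. Write $\partial_j$ and $\partial_A$ for derivatives at $X$ in these fixed directions, and set

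$$\mathcal Lf=\partial_Af+\frac1d\sum_{j>k}\partial_j^2f.$$

Minimality implies $\mathcal LF\ge0$.

Let $T(H)=\frac12[(I-2X)H+H(I-2X)]$. This map is self-adjoint, is a contraction in both the operator and Frobenius norms, and commutes with $H\mapsto D^{1/2}HD^{1/2}$. In particular, $-3\rho D\preceq T(A)\preceq3\rho D$.

Replacing $X$ by $X+tZ$ changes $D$ to $D+tT(Z)-t^2Z^2$. By (10), $\mathcal LD=T(A)-D-D^2/d+E$. Since $D^2/d\preceq\rho D$,

$$-(1+4\rho)D\preceq\mathcal LD\preceq-(1-3\rho)D+E.\tag{11}$$

Finally, $\partial_jd=\langle H_j,D(I-2X)\rangle=0$ for $j>k$.

*Step 3: One template.* Fix $i$ with $q_i>0$ and drop the index. The matrix $B=D^{1/2}ss^TD^{1/2}$ has Frobenius norm $q$. Since $\partial_jx=\langle B,H_j\rangle$ and $\partial_jq=\langle T(B),H_j\rangle$,

$$\sum_{j>k}(\partial_jx)^2\le q^2,\qquad\sum_{j>k}(\partial_jq)^2\le q^2.$$

With $r=x/q=z/\sqrt d$, it follows that $\frac1d\sum_{j>k}(\partial_jz)^2\le(1+r)^2$.

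Let $\mu=s^TEs/q\in[0,2]$, so that $\mathcal Lx=(a+\rho\mu)q$. The quotient rule, (11), and the Cauchy–Schwarz inequality give

$$\begin{aligned}\mathcal Lr&=\frac{\mathcal Lx-r\mathcal Lq}q+\frac2{dq^2}\sum_{j>k}\big(r(\partial_jq)^2-\partial_jx\,\partial_jq\big)\\&\ge a+(1-3\rho)r+(\rho-r)\mu-\frac2d.\end{aligned}$$

The term $-r\mu$ is the cost of the forbidden directions. The drift $\rho E$ repays it whenever $z\le u$.

Next, $\mathcal Lz=\sqrt d\,\mathcal Lr+z\mathcal Ld/(2d)$. Using (11), $a\sqrt d=6+8\rho u$, and $2/\sqrt d\le\rho u$, we find

$$\mathcal Lz\ge6+7\rho u+\left(\tfrac12-5\rho\right)z-2(z-u)_+.\tag{12}$$

Put $w=1+z/2$. Then $\varphi'=-w\varphi$ and $0\le\varphi''\le w^2\varphi$, so

$$\mathcal L\varphi(z)\le w\varphi(z)\left[w(1+r)^2-\mathcal Lz\right].$$

If $z\le u$, then $r\le\rho$ and $w\le2u/3$. Hence $w(1+r)^2\le1+z/2+2\rho u$, while (12) gives $\mathcal Lz\ge6+z/2+2\rho u$. Thus $\mathcal L\varphi\le-5\varphi$.

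If $z>u\ge12$, then $r\le z$ and $\mathcal Lz\ge-2z$. Thus

$$\mathcal L\varphi+5\varphi\le\big(w^2(1+z)^2+2wz+5\big)\varphi\le z^4\varphi\le e^{z}\varphi\le e^{-u^2/4}.$$

Summing over the templates yields

$$\mathcal L\Psi\le-5\Psi+Re^{-u^2/4}.\tag{13}$$

*Step 4: The contradiction.* Because $\partial_jd=0$ for $j>k$,

$$\mathcal LF=\operatorname{tr}A+\Lambda'\mathcal Ld+v\mathcal L\Psi+v'\Psi\mathcal Ld.$$

By (11), $-\frac54d\le\mathcal Ld\le-\frac34d+\operatorname{tr}E$. Together with (9), (10), and (13), this gives

$$\begin{aligned}\operatorname{tr}A&\le6\sqrt d+8u^2+v(\Psi+1)/8,\\ \Lambda'\mathcal Ld&\le-9\sqrt d-9u^2+v(\Psi+1)/4,\\ v\mathcal L\Psi&\le-5v\Psi+\sqrt d,\\ v'\Psi\mathcal Ld&\le\tfrac52v\Psi.\end{aligned}$$

The sum is at most $-2\sqrt d-u^2+3v/8<0$. This contradicts $\mathcal LF\ge0$ and proves the claim.

*Step 5: The value of the minimum.* We now find $0\preceq\widehat X\preceq I$ with all $x_i\ge0$, with $d\le2d_*$, and with trace at most the right side of (8). If $d_0\le2d_*$, take $\widehat X=X_0$.

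Otherwise let $D_0=X_0-X_0^2$ and $\ell_0=\ln(1+R/d_0^2)$. Then $d_0\ge512\,u(d_0)^2\ge4096\,\ell_0$. Set

$$\epsilon_0=2\sqrt{\ell_0/d_0}\le\tfrac1{32},\qquad\epsilon=\epsilon_0+4\epsilon_0^2,\qquad X_1=X_0+\epsilon D_0.$$

Working eigenvalue by eigenvalue gives $0\preceq X_1\preceq I$ and

$$(1-\epsilon)D_0\preceq X_1-X_1^2\preceq(1+\epsilon)D_0.$$

At $X_1$ we therefore have $d_0/2\le d\le2d_0$, so $X_1\in\mathcal K$. For every $i$ with $q_i>0$,

$$z_i\ge\frac{\epsilon\sqrt{(1-\epsilon)d_0}}{1+\epsilon}\ge(\epsilon-2\epsilon^2)\sqrt{d_0}\ge2\sqrt{\ell_0}.$$

Hence $\Psi\le d_0^2e^{-2\sqrt{\ell_0}}$. Since $v\le C\sqrt{1+\ell_0}\,d_0^{-3/2}$, we get $v\Psi\le C\sqrt{d_0}$. The other two terms of $F(X_1)$ satisfy

$$\operatorname{tr}X_1=\operatorname{tr}X_0+2\sqrt{d_0\ell_0}+16\ell_0,\qquad\Lambda\le24\sqrt{2d_0}+d_*\ln d_0.$$

As $\ell_0\le\ln(2R)$, the value $F(X_1)$ is at most the right side of (8). Let $\widehat X$ minimize $F$. It has $d=d_*$ and $\operatorname{tr}\widehat X\le F(\widehat X)\le F(X_1)$, as required.

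*Step 6: The final rounding.* Write $\widehat X=X_++X_-$, where $X_+$ carries the eigenvalues that are at least $1/2$. Let $P_+$ project onto the range of $X_+$. Since $d\le2d_*$,

$$\operatorname{rank}P_+\le\operatorname{tr}\widehat X+4d_*,\qquad\operatorname{tr}X_-\le4d_*.$$

Take $m=\lceil C\ln(2R)\rceil$, with $C$ large enough that $2X_-\in\mathcal F_m$ and $5R\sqrt m\,e^{-mh(1/2)/2}<1$. Apply the first part of Lemma 2 to $2X_-$ with $\delta=1/2$. It gives a projection $P_-$ of rank at most $m$, supported on the range of $X_-$, such that $\|P_-s_i\|^2\ge s_i^TX_-s_i$ for all $i$.

Then $P=P_++P_-$ is a projection with $\|Ps_i\|^2\ge s_i^T\widehat Xs_i\ge s_i^TX_0s_i$. Its rank satisfies (8) after enlarging $C$. ■

### D. Limits on All Constructions

*Lemma 3:* Let $\delta\in(0,1)$ and $J=Mh(\delta)/2$. For some $N\ge2M$ there is a set $\mathcal S\subset\mathbb R^N$ of at most $CM^2(1+J)^4e^J$ unit vectors on which no projection of rank at most $M$ $\delta$-dominates $(M/N)I$.

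*Proof:* Let $\omega=\lceil J\rceil$ and $N=(\omega+1)M$. It suffices to consider projections $P$ of rank exactly $M$. For uniform $s$ on the sphere, $\|Ps\|^2$ is distributed as $A/(A+B)$, where $A\sim\chi_M^2$ and $B\sim\chi^2_{N-M}$ are independent.

Put $\delta'=\delta(\omega+1)/(\omega+\delta)$, so that $\delta\le\delta'\le2\delta$ and $\delta'<1$. The inequality $A/(A+B)<(1-\delta)M/N$ holds whenever

$$B\ge N-M\quad\text{and}\quad A<(1-\delta')M.$$

The first event has probability at least $c$. For the second, let $J'=Mh(\delta')/2$. Using $h(\delta)\ge\delta^2/2$,

$$J'-J=\frac M2\int_\delta^{\delta'}\frac{t\,dt}{1-t}\le M\delta\ln\left(1+\frac\delta\omega\right)\le\frac{4J}\omega\le4.$$

Let $f$ be the density of $A$. A change of variables gives

$$\Pr(A<(1-\delta')M)=e^{-J'}\int_0^Mf(t)\,e^{-\delta'(M-t)/2}\,dt.$$

By Stirling's formula, $f\ge c/\sqrt M$ on $[M-\sqrt M/2,M]$. Restrict the integral to $M-t\le\sqrt M/(2\sqrt{1+J'})$, where $\delta'(M-t)\le1$. It follows that

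$$\Pr\big(\|Ps\|^2<(1-\delta)M/N\big)\ge p:=\frac{c\,e^{-J}}{\sqrt{1+J}}.$$

On the sphere, this event is $\{s^T(P-(1-\delta)(M/N)I)s<0\}$. By (F4), a single set of at most $CN^2p^{-1}\ln(2/p)\le CM^2(1+J)^4e^J$ unit vectors meets it for every $P$. ■

## III. Detection With Designed Measurements

### A. Problem Setup and Applications

The detector observes either $y=\Phi n$ or $y=\Phi(s+n)$, where $n\sim\mathcal N(0,\sigma^2I_N)$ and $M\le N$. It knows $s$, but the same $\Phi$ must serve every $s\in\mathcal S$. By [1, eq. (14)], after any redundant rows are discarded, the Neyman–Pearson test achieves

$$P_D(\alpha)=Q\left(Q^{-1}(\alpha)-\|P_{\Phi^T}s\|/\sigma\right).\tag{14}$$

Thus (2) holds exactly when $P_{\Phi^T}$ $\delta$-dominates $X$ on $\mathcal S$.

Let $\delta^*(M,R)$ be the smallest $\delta\ge0$ with the following property. For every $N\ge M$, every $X\in\mathcal F_M$, and every $\mathcal S\subset\mathbb R^N$ with $|\mathcal S|\le R$, some $M\times N$ matrix satisfies (2). The minimum exists because, for each $N$, the projections of rank at most $M$ form a compact set.

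### B. Theory

*Theorem 2:* For all integers $M,R\ge1$, with $\ell=\ln(4+R/M^2)$,

$$\ell-C\ln(1+\ell)\ \le\ \frac M2\,h\big(\delta^*(M,R)\big)\ \le\ \ell+C\sqrt\ell.\tag{15}$$

The same bounds hold if only $X=(M/N)I$ is allowed in the definition of $\delta^*$. In particular, if $R/M^2\to\infty$ and $\ell=o(M)$, then

$$\delta^*(M,R)=(2+o(1))\sqrt{\frac{\ln(R/M^2)}M}.$$

*Proof:* Let $C_1\ge1$ be the constant of Lemma 3, and put $J=\ell-4\ln(1+\ell)-\ln(8C_1)$. If $J\le0$, the lower bound is immediate. Otherwise $e^\ell>8$, so

$$R\ge M^2e^\ell/2\ge C_1M^2(1+J)^4e^J.$$

Lemma 3 then gives $Mh(\delta^*)/2\ge J$, using only $X=(M/N)I$.

For the upper bound, the first part of Lemma 2 and a union bound give

$$\frac M2h(\delta^*)\le\ln(5R\sqrt M)\le\ell+\tfrac52\ln M+\ln5.$$

This suffices if $\ell\ge(\ln M)^2$, or if $M$ is at most an absolute constant $M_0$.

Assume therefore that $\ell<(\ln M)^2$ and $M>M_0$. Pad the list of templates with zero vectors to length $R'=R+4M^2=M^2e^\ell$. Apply Theorem 1 to $X_0=(1-\delta)X$, for which $d_0\le M$.

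The function $d\mapsto d\ln(1+R'/d^2)$ increases on $(0,M]$. Indeed, its derivative is $\ln(1+t)-2t/(1+t)$ with $t=R'/d^2\ge4$, and this is positive. Also $\ln(2R')\ln(2+M)\le C\sqrt M$. Hence the projection from Theorem 1 has rank at most

$$(1-\delta)M+2\sqrt{M\ell}+C_2\sqrt M,$$

where $C_2$ does not depend on $M_0$. This equals $M$ for $\delta=(2\sqrt\ell+C_2)/\sqrt M$. Choose $M_0$ so large that $\delta\le1/2$ and $M\delta^3\le1$. Then

$$\frac M2h(\delta^*)\le\frac{M\delta^2}4+M\delta^3\le\ell+C\sqrt\ell.$$

The last assertion follows from $h(\delta)\sim\delta^2/2$ as $\delta\to0$. ■

We next treat infinite classes. The $K$-sparse signals correspond to $L=\binom NK$ below.

*Theorem 3:* Let $\mathcal S$ be contained in a union of $L$ subspaces of dimension at most $K$, where $K\ge1$. Let $X\in\mathcal F_M$, $\delta,\beta\in(0,1)$, and $\kappa>0$. With probability at least $1-\beta$, the matrix (6) satisfies (2), provided that either

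$$M\ge\frac4{\delta^2}\left(\sqrt K+1+\sqrt{2\ln(L/\beta)}\right)^2\tag{16}$$

or

$$M\ge\frac{(2+\kappa)\ln(L/\beta)}{h(\delta)}+C_{\delta,\kappa}K.\tag{17}$$

No design achieves this for all such classes with a constant smaller than $2$ in place of $2+\kappa$.

*Proof:* Under (16), apply the second part of Lemma 2 to each subspace and take a union bound.

For (17), choose $\eta\in(0,\delta/2)$ with $h(\delta-2\eta)/2>h(\delta)/(2+\kappa)$. The third part of Lemma 2 then bounds each failure probability by $(C'_{\delta,\kappa})^Ke^{-Mh(\delta)/(2+\kappa)}$. This is at most $\beta/L$ when $C_{\delta,\kappa}$ is large enough.

For the last assertion, fix $\delta$ and $\beta$, take $K=1$, and let $R=L\to\infty$ with $M=O(\ln L)$. If $\delta^*(M,L)\le\delta$, then (15) forces $Mh(\delta)/2\ge(1-o(1))\ln L$. ■

To compare with the best matrix for a given class, define

$$\Gamma_M(\mathcal S)=\max_{X\in\mathcal F_M}\ \inf_{s\in\mathcal S}s^TXs.$$

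For finite $\mathcal S$ this is a semidefinite program. Its value is always at least $(M/N)\inf_{s\in\mathcal S}\|s\|^2$.

*Corollary 1:* Suppose that $\mathcal S$ is finite and $\delta=\delta^*(M,|\mathcal S|)$, or that $\mathcal S$, $M$, and $\delta$ satisfy the assumptions of Theorem 3. Write $\Gamma=\Gamma_M(\mathcal S)$. Then

$$Q\left(Q^{-1}(\alpha)-\frac{\sqrt{(1-\delta)\Gamma}}\sigma\right)\le\sup_\Phi\inf_{s\in\mathcal S}P_D(\alpha)\le Q\left(Q^{-1}(\alpha)-\frac{\sqrt\Gamma}\sigma\right).$$

*Proof:* The lower bound is (2) for a maximizing $X$. The upper bound follows from (14), since $P_{\Phi^T}\in\mathcal F_M$ for every $\Phi$. ■

### C. Discussion

The two improvements over (1) are separate. The gain from $\Gamma_M$ depends on the geometry of the class, and Section I-C shows that it can be nearly $N/M$. The gain in $\delta$ is present even for $X=(M/N)I$. For $R=M^3$, the union bound gives $\delta\sim2\sqrt{3\ln M/M}$, whereas $\delta^*\sim2\sqrt{\ln M/M}$. For $R\sim M^2\ln M$, the ratio between the two is unbounded.

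Theorem 2 also shows that, to leading order, an arbitrary target $X$ is no harder to attain than the isotropic one. When $R/M^2$ stays bounded, it gives $\delta^*=O(M^{-1/2})$, and we make no claim of sharpness there.

## IV. Classification With Designed Measurements

### A. Problem Setup and Applications

Now let $y=\Phi(s_i+n)$ for one of $R\ge2$ known signals. The classifier of [1, Sec. IV] selects the nearest candidate after projecting onto the row space of $\Phi$. The relevant class is $\mathcal D=\{s_i-s_j:i<j\}$.

### B. Theory

*Corollary 2:* Let $\Gamma=\Gamma_M(\mathcal D)$ and $\delta=\delta^*(M,\binom R2)$. There is an $M\times N$ matrix for which the error probability under every hypothesis is at most

$$\frac{R-1}2\,e^{-(1-\delta)\Gamma/8\sigma^2}.$$

For every $M\times N$ matrix and every classifier, some hypothesis has error probability at least $Q(\sqrt\Gamma/2\sigma)$.

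*Proof:* Choose $P_{\Phi^T}$ to $\delta$-dominate a maximizing $X$ on $\mathcal D$. Under hypothesis $i$, candidate $j$ is preferred to $i$ with probability $Q(\|P_{\Phi^T}(s_i-s_j)\|/2\sigma)$, as computed in the proof of [1, Th. 3]. The bound $Q(t)\le\frac12e^{-t^2/2}$ for $t\ge0$ and a union bound give the first claim.

For any $\Phi$, some pair has $\|P_{\Phi^T}(s_i-s_j)\|^2\le\Gamma$. The optimal test between these two hypotheses has average error at least $Q(\sqrt\Gamma/2\sigma)$. ■

Theorem 3 of [1] has $(M/N)\min_{i\ne j}\|s_i-s_j\|^2$ in place of $\Gamma$, and this is never larger. The exponent in Corollary 2 is within a factor $1-\delta$ of the best possible as $\sigma\to0$.

## V. Conclusion

Compressive detection can attain the best worst-case SNR for a given class up to a factor $1-\delta$. The smallest $\delta$ valid for all classes of $R$ templates is governed by (3), and an explicit Gaussian design extends the guarantee to unions of subspaces.

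Three questions remain. The second-order terms in (15) do not match. Theorem 1 is an existence result with large lower-order constants, and we have not bounded the cost of computing its projection. Finally, our matrices are dense, and it would be useful to obtain the same guarantees with structured hardware such as random demodulators.
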